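# Accelerating hidden convex optimization via algorithmic equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function is hidden convex if it becomes convex after an invertible change of variables that the algorithm does not know. Projected gradient methods minimize smooth functions of this kind with $O(\varepsilon^{-1})$ gradients, and it has been open whether Nesterov's $O(\varepsilon^{-1/2})$ can be reached. We show that it can, on any closed convex domain, when the change of variables has a Lipschitz Jacobian. With derivatives of order $p$, the same algorithm uses $O(\varepsilon^{-2/(3p+1)})$ queries, which is optimal already for convex functions. If the Jacobian is only Hölder continuous, with any positive exponent, $\varepsilon^{-1/2-o(1)}$ gradients still suffice. Both proofs treat the non-convex algorithm as a perturbed convex one, following the algorithmic equivalence method of Ghai, Lu and Hazan.

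## 1 Introduction

For smooth convex minimization, momentum reduces the number of gradient evaluations from $\varepsilon^{-1}$ to $\varepsilon^{-1/2}$ (Nesterov, 1983). Its analysis relies on convexity along straight lines, which most training objectives lack.

Many such objectives are nevertheless convex in other coordinates. They have the form $F=f\circ q$, with $f$ convex and $q$ invertible. In reinforcement learning with a convex cost, for example, $q$ sends a policy to its occupancy measure. This map depends on the unknown environment, so the algorithm must work with $F$.

Ghai, Lu and Hazan (2022), building on Amid and Warmuth (2020), gave a method for analyzing such problems. One first shows that the non-convex algorithm is a convex algorithm with a small perturbation in each step. One then shows that the convex algorithm tolerates these perturbations. They used this to bound the regret of online gradient descent. We apply it to the oracle complexity of offline minimization.

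### 1.1 The Fatkhullin–He–Hu Question

Fatkhullin, He and Hu (2024) developed a general theory of constrained hidden convex problems and left open whether acceleration is possible. The later summary of Fatkhullin, He, Lan and Wolf (2025, Table 2) lists $\varepsilon^{-1}$ for both gradient descent and heavy-ball momentum. Second-order methods have an older gap. Nesterov and Polyak (2006) proved an $O(\varepsilon^{-1/2})$ bound for cubic Newton on nonlinear transformations of convex functions, while the convex optimum is $\varepsilon^{-2/7}$.

The obstacle is that momentum extrapolates along lines, whereas $F$ is convex along unknown curves. Accelerated methods also accumulate errors, so even a small mismatch matters.

### 1.2 Statement of Results

We close both gaps when $q$ has a Lipschitz Jacobian. For first-order methods, any Hölder exponent is enough to obtain the optimal exponent of $\varepsilon$.

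| Oracle | Jacobian of $q$ | Earlier bound | This paper | Convex lower bound |
|---|---|---|---|---|
| gradient | Lipschitz | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-1/2}$ |
| gradient | Hölder | $\varepsilon^{-1}$ | $\varepsilon^{-1/2-o(1)}$ | $\varepsilon^{-1/2}$ |
| Hessian | Lipschitz | $\varepsilon^{-1/2}$ | $\varepsilon^{-2/7}$ | $\varepsilon^{-2/7}$ |
| order $p$ | Lipschitz | | $\varepsilon^{-2/(3p+1)}$ | $\varepsilon^{-2/(3p+1)}$ |

Our bounds are dimension-free and hold from any feasible starting point. The algorithms query only feasible points and never evaluate $q$. Regularity of the Jacobian is an assumption that the earlier bounds did not need. It holds for policy optimization (Section 6).

### 1.3 Related Works

Ghai et al. require the metric induced by $q$ to be the Hessian of a regularizer. Barakat et al. (2026) sharpened their regret bound to $O(\sqrt T)$ and showed that online gradient descent can have linear regret without this compatibility. We do not assume it. Tyurin et al. (2026) obtain $\tilde O(\varepsilon^{-2})$ for unconstrained non-smooth stochastic hidden convex problems with a Lipschitz Jacobian.

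Without constraints, partial acceleration follows by restarting the stationary-point methods of Carmon et al. (2017). This gives $\tilde O(\varepsilon^{-3/4})$ if $F$ has a Lipschitz Hessian, and $\tilde O(\varepsilon^{-2/3})$ if it has a Lipschitz third derivative. Quasar-convex functions can be accelerated (Hinder et al., 2020), but hidden convex functions need not be quasar-convex. For example, $F(u)=u_1^2/10+(u_2-\sin u_1)^2$ is minimized at $0$, yet $\langle\nabla F(u),u\rangle<0$ at $u=(\pi,-1)$.

The closest techniques come from Riemannian acceleration, where the geometry is known to the algorithm. Zhang and Sra (2018), Ahn and Sra (2020) and Jin and Sra (2022) control the distortion of the potential as the base point moves. Martínez-Rubio and Pokutta (2023) accelerate within small balls and chain the results. We use both ideas.

Our first algorithm combines linear coupling (Allen-Zhu and Orecchia, 2017) with the relative-error step of Monteiro and Svaiter (2013). The line search in that step was removed by Carmon et al. (2022) and Kovalev and Gasnikov (2022). Like the former, we give long steps less weight. Our second algorithm nests the accelerated proximal point method (Güler, 1992; Lin et al., 2015) inside itself, in the spirit of recursive preconditioning (Spielman and Teng, 2014).

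## 2 Preliminaries

### 2.1 Notation

Norms are Euclidean norms or the induced operator norms. The domain $\mathcal K'\subseteq\mathbb R^d$ is closed and convex, with non-empty interior after passing to its affine hull. We write $\Pi$ for the projection onto $\mathcal K'$ and $\mathcal N(w)$ for its normal cone at $w$. We set $\partial F(w)=\nabla F(w)+\mathcal N(w)$. The Jacobian of $q$ is $J$.

### 2.2 Hidden Convex Optimization

Let $q:\mathcal K'\to\mathcal K$ be a bijection onto a convex set $\mathcal K\subseteq\mathbb R^d$, and let $f:\mathcal K\to\mathbb R$ be convex. The objective is $F=f\circ q$, with minimum value $F^*$. A query of order $p$ at $u\in\mathcal K'$ returns $F(u),\nabla F(u),\dots,\nabla^pF(u)$. Given $u_{\rm in}\in\mathcal K'$, we seek an $\varepsilon$-optimal point, meaning $u\in\mathcal K'$ with $F(u)-F^*\le\varepsilon$.

### 2.3 Acceleration as online gradient descent

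Linear coupling maintains two points $u_k$ and $z_k$. It takes a descent step from $y_k=u_k+(z_k-u_k)/N$ to a point $w_k$ and obtains $g_k\in\partial F(w_k)$. If $F$ is convex, every comparator $u^\circ\in\mathcal K'$ satisfies

$$F(w_k)-F(u^\circ)+(N-1)\big(F(w_k)-F(u_k)\big)\le\langle g_k,z_k-u^\circ\rangle+N\langle g_k,w_k-y_k\rangle. \tag{1}$$

The first term on the right is the regret of $z_k$, which is updated by online gradient descent. The second term is negative and pays for the gradient norms in the regret bound.

### 2.4 Reparameterizing the updates

For $w,u\in\mathcal K'$ define

$$P_w(u)=w+J(w)^{-1}\big(q(u)-q(w)\big).$$

Thus $P_w$ is the hidden coordinate system, normalized by an affine map so that it agrees with the visible one to first order at $w$. We will show that (1) remains true with $u^\circ$ on the right replaced by

$$c_k=P_{w_k}(u^\circ)+(N-1)\big(P_{w_k}(u_k)-u_k\big). \tag{2}$$

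Running online gradient descent against the moving target $c_k$ is equivalent to running it against a fixed target, with a perturbation $c_{k-1}-c_k$ in each step.

Over $N$ steps in a region of radius $R$, an accelerated method travels a total distance of only $O(R)$. The perturbations therefore sum to $O(R^2)$, whatever the value of $N$. This is why we need no Hessian compatibility.

### 2.5 Assumptions

**Assumption 1.** The map $q$ is continuously differentiable. For some $C\ge0$ and $\nu\in(0,1]$, and all $u,w\in\mathcal K'$,
$$\|q(u)-q(w)\|\ge\|u-w\|,\qquad \|J(u)-J(w)\|\le C\|u-w\|^\nu .$$

The first inequality is the hidden convexity condition of Fatkhullin et al. (2024), with $q$ rescaled so that the modulus is one. It gives $\|J(u)^{-1}\|\le1$ in the interior of $\mathcal K'$, and hence on all of $\mathcal K'$ by continuity.

**Assumption 2.** The $p$-th derivative of $F$ is $L$-Lipschitz on $\mathcal K'$, where $p\ge1$ and $L>0$.

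**Assumption 3.** We have $F(u_{\rm in})-F^*\le\Gamma_0$. Whenever $F(u)\le F(u_{\rm in})$, some minimizer $x^*$ of $f$ satisfies $\|q(u)-x^*\|\le D$.

The constants are known to the algorithm, and $0<\varepsilon\le\Gamma_0/2$. We measure the nonlinearity of $q$ by $\zeta=1+C^{1/\nu}D$.

## 3 Algorithm

Algorithm 1 tries to lower $F$ by $\Delta$, working at distance scale $R$. Algorithm 2 calls it repeatedly while maintaining an upper bound $\Gamma$ on the optimality gap.

> **Algorithm 1: Epoch$(u_0,R,\Delta)$**
>
> Set $N=21+\big\lceil(4^pLR^{p+1}/\Delta)^{2/(3p+1)}\big\rceil$, $\ \mu=N^2\Delta/R^2$ and $z_0=u_0$.
>
> For $k=0,\dots,N-1$:
> 1. Let $y_k=u_k+(z_k-u_k)/N$. Let $T_k$ be the order-$p$ Taylor polynomial of $F$ at $\Pi(y_k)$.
> 2. Let $w_k$ minimize $T_k(w)+\frac\mu2\|w-y_k\|^2+\frac{2L}{p+1}\|w-y_k\|^{p+1}$ over $\mathcal K'$.
> 3. If $F(w_k)\le F(u_0)-\Delta$, return $w_k$.
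> 4. Set $s_k=\|w_k-y_k\|$, $\ m_k=\mu+2Ls_k^{p-1}$ and $g_k=\nabla F(w_k)-\nabla T_k(w_k)-m_k(w_k-y_k)$.
> 5. Set $z_{k+1}=z_k-(N/m_k)\,g_k$. Let $u_{k+1}$ be whichever of $u_k,w_k$ has the smaller value of $F$.
>
> Return FAIL.

> **Algorithm 2: Restarted epochs**
>
> Set $u=u_{\rm in}$, $\ \Gamma=\Gamma_0$ and $R=D/(4000\zeta)$.
>
> While $\Gamma>\varepsilon$, run Epoch$\big(u,R,\Gamma R/(20D)\big)$. If it fails, halve $\Gamma$. Otherwise replace $u$ by its output.
>
> Return $u$.

**Remark.** For $p=1$ we have $m_k=\mu+2L$, and step 2 is the projected gradient step $w_k=\Pi\big(y_k-\nabla F(\Pi(y_k))/m_k\big)$. For $p\ge2$, step 2 uses no further queries, but its model may be non-convex. The proof only needs a stationary point whose model value is at most that of $u_k$.

**Theorem 1.** *Under Assumptions 1–3 with $\nu=1$, Algorithm 2 returns an $\varepsilon$-optimal point after*
$$O\!\left(\zeta^{\frac{p+1}{3p+1}}\Big(\frac{LD^{p+1}}{\varepsilon}\Big)^{\frac2{3p+1}}+\zeta\log\frac{\Gamma_0}{\varepsilon}\right)$$
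*queries of order $p$. The implied constant depends only on $p$.*

The dependence on $\varepsilon$ is optimal. Take $q$ to be the identity and $\mathcal K'$ a ball of diameter $D$ in sufficiently high dimension. Then every deterministic method needs $\Omega\big((LD^{p+1}/\varepsilon)^{2/(3p+1)}\big)$ queries (Nemirovski and Yudin, 1983; Arjevani et al., 2019).

**Corollary 2.** *In Theorem 1, let $p=1$ and let $f$ be $\alpha$-strongly convex. Put $\kappa=1+L/\alpha$ and $\zeta=1+C\sqrt{2\Gamma_0/\alpha}$. Then $O\big(\sqrt\kappa\log(\Gamma_0/\varepsilon)+\sqrt{\zeta\kappa}+\zeta\big)$ queries suffice.*

**Theorem 3.** *Let Assumptions 1–3 hold with $p=1$ and any $\nu\in(0,1]$. Put $Q=\max\{LD^2/\varepsilon,16\}$. The algorithm of Section 5 returns an $\varepsilon$-optimal point after at most*
$$\zeta^2\sqrt Q\,\exp\!\Big(O\big(\sqrt{\ln Q}\,(\nu^{-1}+\ln\ln Q)\big)\Big)\log_2\frac{\Gamma_0}{\varepsilon}$$
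*gradient queries. With the other parameters fixed, this is $\varepsilon^{-1/2-o(1)}$.*

## 4 Analysis

### 4.1 Convexity in the visible coordinates

**Lemma 4.** *Let $u,w,w'\in\mathcal K'$ and $g\in\partial F(w)$.*

*(a)* $F(u)\ge F(w)+\langle g,P_w(u)-w\rangle$.

*(b)* $\|P_w(u)-u\|\le\frac{C}{1+\nu}\|u-w\|^{1+\nu}$.

*(c) If $\nu=1$, then* $\|P_{w'}(u)-P_w(u)\|\le C\|w'-w\|\big(\tfrac12\|w'-w\|+\|P_w(u)-w\|\big)$.

*Proof.* We have $P_w(u)-u=J(w)^{-1}\big(q(u)-q(w)-J(w)(u-w)\big)$. Integrating $J$ along the segment from $w$ to $u$ gives (b).

For (a), let $\gamma_t=q^{-1}\big((1-t)q(w)+tq(u)\big)\in\mathcal K'$. Then $\|\gamma_t-w\|=O(t)$ and $P_w(\gamma_t)-w=t(P_w(u)-w)$. By (b), $(\gamma_t-w)/t\to P_w(u)-w$ as $t\downarrow0$. Convexity of $f$ gives $F(\gamma_t)-F(w)\le t(F(u)-F(w))$. Every $n\in\mathcal N(w)$ satisfies $\langle n,\gamma_t-w\rangle\le0$. Divide both inequalities by $t$, pass to the limit and add them.

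For (c), put $h=P_w(u)-w$, so that $q(u)=q(w)+J(w)h$. Then
$$P_{w'}(u)-P_w(u)=\big(P_{w'}(w)-w\big)+J(w')^{-1}\big(J(w)-J(w')\big)h .$$
Now apply (b) and Assumption 1. ∎

Parts (a) and (b) together give

$$F(u)\ge F(w)+\langle g,u-w\rangle-C\|g\|\,\|u-w\|^{1+\nu}\qquad\text{for all } g\in\partial F(w). \tag{3}$$

The error is proportional to $\|g\|$, where $g$ includes the normal vector. It can therefore be small near a constrained optimum even when $\nabla F$ is large there.

**Lemma 5.** *In Algorithm 1 we have $g_k\in\partial F(w_k)$ and*
$$\langle g_k,y_k-w_k\rangle\ge\frac{\|g_k\|^2}{2m_k}+\frac38m_ks_k^2. \tag{4}$$
*Moreover, either $s_k\le2\|u_k-y_k\|$ or $\frac38\mu s_k^2\le F(u_k)-F(w_k)$.*

*Proof.* Drop the index $k$. The model in step 2 is coercive, so $w$ exists. Its optimality condition is $-\nabla T(w)-m(w-y)\in\mathcal N(w)$, which says that $g\in\partial F(w)$.

Every $v\in\mathcal K'$ has $\|v-\Pi(y)\|\le\|v-y\|$. Taylor's theorem therefore gives
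$$|F(v)-T(v)|\le\tfrac{L}{p+1}\|v-y\|^{p+1},\qquad\|\nabla F(v)-\nabla T(v)\|\le L\|v-y\|^p .$$
Hence $\|g+m(w-y)\|\le Ls^p\le ms/2$. Squaring yields (4).

Let $t=\|u-y\|$. Comparing the model at $w$ and at $u$ gives
$$F(w)+\tfrac\mu2s^2+\tfrac{L}{p+1}s^{p+1}\le F(u)+\tfrac\mu2t^2+\tfrac{3L}{p+1}t^{p+1}.$$
If $s>2t$, then $s^{p+1}\ge3t^{p+1}$ and $s^2-t^2\ge\frac34s^2$. This proves the last claim. ∎

### 4.2 The convex algorithm tolerates perturbations

Throughout Sections 4.2 and 4.3, assume that $\nu=1$ and that some $u^\circ\in\mathcal K'$ satisfies

$$\|u^\circ-u_0\|\le R,\qquad F(u^\circ)\le F(u_0)-10\Delta,\qquad CR\le1/4000. \tag{5}$$

Suppose, for a contradiction, that the epoch fails. Then $F(w_k)>F(u_0)-\Delta$ and $F(u_0)\ge F(u_k)>F(u_0)-\Delta$ for all $k$.

Define $c_k$ by (2). Set $c_{-1}=u^\circ$ and $e_k=\|c_k-c_{k-1}\|$, and let

$$S_j=\tfrac12\|z_j-c_{j-1}\|^2+\sum_{k<j}\Big(\frac38N^2s_k^2+\frac{9R^2}{N}\cdot\frac{\mu}{m_k}\Big).$$

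**Lemma 6.** *If $n\le N$ and $\sum_{k<n}e_k\le R/5$, then $S_j\le2R^2$ for all $j\le n$.*

*Proof.* Apply Lemma 4(a) at $w_k$, to $u^\circ$ with weight $1$ and to $u_k$ with weight $N-1$. Since $Ny_k=z_k+(N-1)u_k$, we obtain the perturbed form of (1):
$$F(w_k)-F(u^\circ)+(N-1)\big(F(w_k)-F(u_k)\big)\le\langle g_k,z_k-c_k\rangle+N\langle g_k,w_k-y_k\rangle .$$
Multiply by $\eta_k=N/m_k$. The update of $z_k$ gives
$$\eta_k\langle g_k,z_k-c_k\rangle=\tfrac12\|z_k-c_k\|^2-\tfrac12\|z_{k+1}-c_k\|^2+\tfrac12\eta_k^2\|g_k\|^2 ,$$
and (4) gives
$$\eta_kN\langle g_k,w_k-y_k\rangle\le-\tfrac12\eta_k^2\|g_k\|^2-\tfrac38N^2s_k^2 .$$

On the left, $\eta_k(F(w_k)-F(u^\circ))\ge9\eta_k\Delta=9R^2\mu/(Nm_k)$. Also $(N-1)\eta_k\le R^2/\Delta$, and $F(u_k)-F(w_k)$ is at most the non-negative number $F(u_k)-F(u_{k+1})$. Together with $\|z_k-c_k\|\le\|z_k-c_{k-1}\|+e_k$, these facts give
$$S_{k+1}\le S_k+e_k\|z_k-c_{k-1}\|+\tfrac12e_k^2+\frac{R^2}{\Delta}\big(F(u_k)-F(u_{k+1})\big).$$

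We have $S_0\le R^2/2$. If $S_k\le2R^2$ for all $k<j$, then $\|z_k-c_{k-1}\|\le2R$ for those $k$. Summing gives $S_j\le(\frac12+\frac25+\frac1{50}+1)R^2\le2R^2$. ∎

### 4.3 The perturbations are small

**Lemma 7.** $\sum_{k<N}e_k\le R/5$.

*Proof.* We use induction. Suppose $\sum_{k<n}e_k\le R/5$ for some $0\le n<N$.

By Lemma 6, $\|z_j-u^\circ\|\le2R+R/5\le3R$ for $j\le n$. The same lemma, Cauchy–Schwarz and $N\ge21$ give
$$\sum_{k<n}s_k\le\Big(N\cdot\frac{16R^2}{3N^2}\Big)^{1/2}\le R .$$
The point $y_j$ lies between $u_j$ and $z_j$, and $u_{j+1}\in\{u_j,w_j\}$. Hence, for $j\le n$, both $u_j$ and $y_j$ are within $3R+\sum_{k<j}s_k\le4R$ of $u^\circ$. It follows that $\|y_j-u_j\|\le7R/N$.

By Lemma 5, either $s_j\le14R/N$ or $s_j^2\le8\Delta/(3\mu)\le(2R/N)^2$. So $s_j\le14R/N$ for all $j\le n$, and
$$\|w_j-u_j\|\le\frac{21R}N,\qquad\|w_j-u^\circ\|\le5R,\qquad\|w_j-w_{j-1}\|\le\frac{42R}N\quad(j\ge1).$$

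Lemma 4(b) now gives
$$\|P_{w_j}(u^\circ)-u^\circ\|\le13CR^2,\qquad (N-1)\|P_{w_j}(u_j)-u_j\|\le\frac{221CR^2}{N}.$$
In particular $e_0\le24CR^2$ and $\|P_{w_j}(u^\circ)-w_j\|\le6R$. For $1\le j\le n$, Lemma 4(c) gives
$$e_j\le C\cdot\frac{42R}{N}\cdot7R+2\cdot\frac{221CR^2}{N}=\frac{736CR^2}{N}.$$
Therefore $\sum_{j\le n}e_j\le760CR^2\le R/5$. ∎

**Lemma 8.** *Under (5), the epoch does not fail.*

*Proof.* If it fails, Lemmas 6 and 7 give $S_N\le2R^2$. Then $\sum_ks_k^2\le16R^2/(3N^2)$, so at least $2N/3$ indices have $s_k\le4RN^{-3/2}$.

For these indices, the bound $N^{(3p+1)/2}\ge4^pLR^{p+1}/\Delta$ implies $2Ls_k^{p-1}\le\mu$, that is, $\mu/m_k\ge\frac12$. Hence
$$S_N\ge\frac{2N}3\cdot\frac{9R^2}{N}\cdot\frac12=3R^2,$$
a contradiction. ∎

### 4.4 Proofs of Theorem 1 and Corollary 2

We show that $F(u)-F^*\le\Gamma$ throughout Algorithm 2. This holds initially, and successful epochs preserve it.

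Suppose that $F(u)-F^*\ge\Gamma/2$. Take $x^*$ from Assumption 3, put $t=R/D$, and let $u^\circ=q^{-1}\big((1-t)q(u)+tx^*\big)$. Then $\|u^\circ-u\|\le R$ and
$$F(u^\circ)\le F(u)-t\Gamma/2=F(u)-10\Delta .$$
Also $CR\le1/4000$, so the epoch succeeds by Lemma 8. Thus $\Gamma$ is halved only when the gap is below $\Gamma/2$, and the output is $\varepsilon$-optimal.

For each value of $\Gamma$ there are at most $\Gamma/\Delta=O(\zeta)$ successful epochs and one failed epoch. An epoch makes $O(N)$ queries, and $LR^{p+1}/\Delta\le20LD^{p+1}/(\zeta^p\Gamma)$. The cost for this value of $\Gamma$ is therefore

$$O\Big(\zeta+\zeta^{\frac{p+1}{3p+1}}\big(LD^{p+1}/\Gamma\big)^{\frac2{3p+1}}\Big). \tag{6}$$

Summing over $\Gamma=2^{-i}\Gamma_0>\varepsilon$ proves Theorem 1.

If $f$ is $\alpha$-strongly convex, a gap of at most $\Gamma$ implies $\|q(u)-x^*\|\le\sqrt{2\Gamma/\alpha}$. At $\Gamma=2^{-i}\Gamma_0$, run the epochs with this value in place of $D$. The corresponding nonlinearity is $\zeta_i\le1+2^{-i/2}\zeta$, and (6) becomes $O(\zeta_i+\sqrt{\zeta_i\kappa})$. Summing over $i$ proves Corollary 2. ∎

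## 5 Hölder Reparameterizations

When $\nu<1$, the bound on the total perturbation grows with the length of the epoch. We therefore accelerate only by a modest factor $K$, and then recurse. Two properties make the recursion work. Every level solves a proximal problem for the original $F$, so (3) applies at every level. Also, each level loses only a constant factor in accuracy, independent of $K$.

Let $p=1$. Let $\operatorname{Prox}_\mu(y)$ be the non-empty set of global minimizers of $F+\frac\mu2\|\cdot-y\|^2$ over $\mathcal K'$. Every $\hat u\in\operatorname{Prox}_\mu(y)$ satisfies $\mu(y-\hat u)\in\partial F(\hat u)$.

A *$(\mu,\sigma,r)$-solver* maps each $y\in\mathbb R^d$ to a point $w\in\mathcal K'$ such that
$$\|w-\hat u\|\le\sigma\|\hat u-y\|\quad\text{for every }\hat u\in\operatorname{Prox}_\mu(y)\text{ with }\|\hat u-y\|\le r .$$

If $\mu\ge2L$, the map $w\mapsto\Pi(y-\nabla F(w)/\mu)$ is a $\frac12$-contraction that fixes $\hat u$. Iterating it from $\Pi(y)$ gives a $(\mu,\sigma,\infty)$-solver with $\lceil\log_2(1/\sigma)\rceil$ queries.

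### 5.1 One level of the recursion

> **Algorithm 3: Solver for $\mu$, given a solver $\mathcal O$ for $K^2\mu$**
>
> On input $y$, set $b_0=y$, $\ w_{-1}=w_0=\mathcal O(b_0)$ and $n=\lceil20K\ln(1/\sigma)\rceil$.
>
> For $k=0,\dots,n-1$, set
> $$v_k=w_k+\tfrac{K-1}{K+1}(w_k-w_{k-1}),\qquad b_{k+1}=K^{-2}y+(1-K^{-2})v_k,\qquad w_{k+1}=\mathcal O(b_{k+1}).$$
> Return $w_n$.

**Lemma 9.** *Let $a=4000$, $K\ge2$, $0<\sigma\le1/K$ and $C(aKr)^\nu\le\sigma/a$. If $\mathcal O$ is a $(K^2\mu,\sigma/a,ar)$-solver, then Algorithm 3 is a $(\mu,\sigma,r)$-solver. It calls $\mathcal O$ at most $22K\ln(1/\sigma)$ times.*

*Proof.* The number of calls is $n+1\le22K\ln(1/\sigma)$.

Fix $\hat u\in\operatorname{Prox}_\mu(y)$ with $\rho=\|\hat u-y\|\le r$. Rescale $F$ and translate so that $\mu=1$ and $\hat u=0$. Inequality (3) is unaffected. Put $\delta=\sigma/a$, $\theta=1/K$, $\Lambda=K^2-1$ and
$$\Psi(w)=F(w)+\tfrac12\|w-y\|^2-F(0)-\tfrac12\rho^2\ \ge0 .$$

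*Growth of $\Psi$.* For all $t\ge0$ we have $Ct^\nu\le\delta(1+t/r)$. Applying (3) with $y\in\partial F(0)$ gives $\Psi(w)\ge(\frac12-\delta)\|w\|^2-\delta\rho\|w\|$. If $B\ge\sigma\rho/3$ and $\|w\|>2B$, this is at least $\|w\|^2/4>B^2$. Hence

$$B\ge\sigma\rho/3\ \text{ and }\ \Psi(w)\le B^2/2\quad\Longrightarrow\quad\|w\|\le2B. \tag{7}$$

*The exact sequence.* Choose $\hat w_k\in\operatorname{Prox}_{K^2}(b_k)$ and set $\hat w_{-1}=\hat w_0$. Then $\hat w_{k+1}$ minimizes $\Psi+\frac\Lambda2\|\cdot-v_k\|^2$ over $\mathcal K'$. Define
$$g_k=K^2(b_k-\hat w_k)\in\partial F(\hat w_k),\qquad z_k=K\hat w_k-(K-1)\hat w_{k-1},\qquad V_k=\Psi(\hat w_k)+\tfrac12\|z_k\|^2 .$$
Let $B_k=\max\{2K\rho(1-\theta/4)^k,\ \sigma\rho/3\}$, and note that $B_{k+1}\ge(1-\theta/4)B_k\ge\frac78B_k$. We prove by induction that

$$V_k\le\tfrac12B_k^2,\qquad\|g_k\|\le\rho+10KB_k. \tag{8}$$

The second bound in (8) gives $\|\hat w_k-b_k\|\le21r$, so the guarantee of $\mathcal O$ applies. Since $\sigma\rho\le3B_k$ and $\sigma K\le1$, that bound alone implies

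$$K^2\|w_k-\hat w_k\|\le\delta\|g_k\|\le13B_k/a. \tag{9}$$

*Base case.* Comparing $\hat w_0$ with $0$ gives $\Psi(\hat w_0)+\frac\Lambda2\|\hat w_0-y\|^2\le\frac\Lambda2\rho^2$. Thus $\|\hat w_0-y\|\le\rho$, $\ V_0\le\frac12(K^2+3)\rho^2$ and $\|g_0\|\le K^2\rho$. This proves (8) for $k=0$.

*Size of one step.* Assume (8) up to index $k$, and write $B=B_k$. Then $\|z_k\|\le B$, and $\|\hat w_k\|\le2B$ by (7). By (9),
$$v_k=\hat w_k+\frac{z_k-\hat w_k}{K+1}+e,\qquad K^2\|e\|\le\frac{52B}{a}.$$
So the exact points follow the accelerated proximal point method with a perturbed center. In particular $\|v_k-\hat w_k\|\le4B/K$.

Comparing $\hat w_{k+1}$ with $\hat w_k$ gives $\Lambda\|\hat w_{k+1}-v_k\|^2\le B^2+16B^2$. As $\Lambda\ge\frac34K^2$, we obtain
$$\|\hat w_{k+1}-v_k\|\le\frac{5B}K,\qquad\|\hat w_{k+1}-\hat w_k\|\le\frac{9B}K,\qquad\|\hat w_{k+1}\|\le7B,\qquad\|z_{k+1}\|\le11B .$$
Put $h=\Lambda(v_k-\hat w_{k+1})$, so that $g_{k+1}=h+y-\hat w_{k+1}$. Then
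$$\|g_{k+1}\|\le\rho+5KB+7B\le\rho+10KB_{k+1}.$$
This is the second half of (8). It also gives $\delta\|g_{k+1}\|\le13B/a$.

*Contraction.* Both $x=\hat w_k$ and $x=0$ lie within $7B\le aKr$ of $\hat w_{k+1}$. For these two points, (3) gives
$$\Psi(x)\ge\Psi(\hat w_{k+1})+\langle h,x-\hat w_{k+1}\rangle+\tfrac12\|x-\hat w_{k+1}\|^2-\frac{13B}{a}\|x-\hat w_{k+1}\| .$$
Combine the two inequalities with weights $1-\theta$ and $\theta$:
$$\Psi(\hat w_{k+1})\le(1-\theta)\Psi(\hat w_k)+\langle\theta h,z_{k+1}\rangle-\frac\theta2\|\hat w_{k+1}\|^2+\frac{208\,\theta B^2}{a}.$$
Substituting the expression for $v_k$ into $h$ gives
$$\theta h=(1-\theta)z_k+\theta\hat w_{k+1}-z_{k+1}+\theta\Lambda e .$$
By the inequality $\langle x-z,z\rangle\le\frac12\|x\|^2-\frac12\|z\|^2$ and convexity of the squared norm,
$$\langle\theta h,z_{k+1}\rangle\le\frac{1-\theta}2\|z_k\|^2+\frac\theta2\|\hat w_{k+1}\|^2-\frac12\|z_{k+1}\|^2+\frac{572\,\theta B^2}{a}.$$
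Therefore
$$V_{k+1}\le(1-\theta)V_k+\frac{780\,\theta B^2}{a}\le\frac12\Big(1-\frac\theta2\Big)B^2\le\frac12B_{k+1}^2 .$$
This completes the induction.

Finally, $6K/\sigma\le\sigma^{-5}$, so $n\ge4K\ln(6K/\sigma)$ and $B_n=\sigma\rho/3$. By (7) and (9), $\|w_n\|\le3B_n=\sigma\rho$. ∎

### 5.2 Proof of Theorem 3

Suppose we have a feasible $u$ with $F(u)\le F(u_{\rm in})$ and $F(u)-F^*\le\Gamma$, where $\Gamma>\varepsilon$. We show how to reach a gap of at most $\Gamma/2$ without increasing $F$.

*The solvers.* Set
$$\ell=\lceil\sqrt{\ln Q}\rceil,\qquad K=2Q^{1/(2\ell)},\qquad H=a^\ell K,\qquad r=\frac{D}{\zeta H^{1+1/\nu}} .$$
For $0\le j\le\ell$, set
$$\mu_j=2K^{2j}\Gamma/r^2,\qquad\sigma_j=a^{-j}/K,\qquad r_j=a^jr .$$
Since $r\le D$ and $K^{2\ell}\ge Q$, we have $\mu_\ell\ge2L$. The contraction above therefore supplies a $(\mu_\ell,\sigma_\ell,r_\ell)$-solver $\mathcal O_\ell$.

For $j<\ell$ we have $C(aKr_j)^\nu\le C(Hr)^\nu\le1/H\le\sigma_j/a$. Lemma 9 thus builds a $(\mu_j,\sigma_j,r_j)$-solver $\mathcal O_j$ from $\mathcal O_{j+1}$. One call to any of these solvers uses at most

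$$(22K\ln H)^\ell\lceil\log_2H\rceil=\sqrt Q\,(44\ln H)^\ell\lceil\log_2H\rceil \tag{10}$$

queries.

*Descent.* Let
$$E_j(y)=\min_{w\in\mathcal K'}\Big\{F(w)-F^*+\frac{\mu_j}2\|w-y\|^2\Big\}.$$
Suppose $E_j(y)\le F(u)-F^*$. Take $\hat u\in\operatorname{Prox}_{\mu_j}(y)$ and put $\rho=\|\hat u-y\|$. Then $\rho\le\sqrt{2\Gamma/\mu_j}\le r$, so $\|\mathcal O_j(y)-\hat u\|\le\rho/K$. Using $\hat u$ as a test point gives

$$E_j(\mathcal O_j(y))\le E_j(y)-\tfrac38\mu_j\rho^2,\qquad E_{j+1}(\mathcal O_j(y))\le E_j(y)\quad(j<\ell). \tag{11}$$

Since $F(\hat u)\le F(u)$, Lemma 4(a) and Assumption 3 give $F(\hat u)-F^*\le\mu_j\rho D$. Hence $E_j(y)\le\frac32\mu_jD\rho$.

Start from $y=u$ and iterate $y\leftarrow\mathcal O_0(y)$. By (11), $E_0(y)$ never increases. While $E_0(y)>\Gamma/2$ we have $\rho>\Gamma/(3\mu_0D)$, so each call lowers $E_0$ by at least $\Gamma r^2/(48D^2)$. After $\lceil24D^2/r^2\rceil$ calls,
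$$E_0(y)\le\min\{\Gamma/2,\ F(u)-F^*\}.$$

*Recovering a function value.* Apply $\mathcal O_0,\mathcal O_1,\dots,\mathcal O_{\ell-1}$ in turn. By (11), the resulting feasible point $y'$ has $E_\ell(y')\le E_0(y)$.

Let $u'=\Pi(y'-\nabla F(y')/L)$. Smoothness gives $F(u')\le F(w)+L\|w-y'\|^2$ for every $w\in\mathcal K'$. Since $\mu_\ell\ge2L$, we conclude that $F(u')-F^*\le E_\ell(y')$, as required.

*Cost.* One halving uses $O(\zeta^2H^{4/\nu}+\ell)$ solver calls, each costing at most (10), and one further query. We have $\ln H=O(\sqrt{\ln Q})$, and $\lceil\log_2(\Gamma_0/\varepsilon)\rceil$ halvings suffice. This gives the stated bound. ∎

## 6 Example: Policy Optimization

Consider a finite Markov decision process with discount $\gamma<1$ and an initial distribution $\xi$ of full support. Let $\mathcal K'$ be the product of simplices of stationary policies. Let $M_\pi$ be the state transition matrix of a policy $\pi$. Its occupancy measure is
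$$q(\pi)(s,b)=(1-\gamma)\,\pi(b\mid s)\,\big[(I-\gamma M_\pi^\top)^{-1}\xi\big](s).$$

This map is a bijection onto the Bellman flow polytope $\mathcal K$, which has the same dimension as $\mathcal K'$. It is rational with no poles on the compact set $\mathcal K'$, so all its derivatives are bounded there. Its inverse is $\pi(b\mid s)=x(s,b)/\sum_{b'}x(s,b')$. The denominators are at least $(1-\gamma)\min_s\xi(s)$, so the inverse is Lipschitz.

After rescaling $q$, Assumptions 1–3 therefore hold with $\nu=1$ for every convex cost $f$ that is $C^{p+1}$ on a neighborhood of $\mathcal K$. Theorem 1 finds an $\varepsilon$-optimal policy with $O(\varepsilon^{-1/2})$ exact evaluations of the cost and the policy gradient. This improves on the $O(\varepsilon^{-1})$ bound of Zhang et al. (2020). With policy Hessians, $O(\varepsilon^{-2/7})$ evaluations suffice.

## 7 Conclusion

An unknown reparameterization with a Lipschitz Jacobian leaves the optimal dependence on $\varepsilon$ unchanged at every derivative order, with or without constraints. Our results assume exact derivatives. They do not cover non-differentiable maps, which the definition of Fatkhullin et al. allows. We have not determined the optimal dependence on $\zeta$, or whether the subpolynomial factor in Theorem 3 is necessary.
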